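# Exact Compression of Bounded-Degree Graphs in o(n log n) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact compression replaces a learning problem for graph neural networks by an equivalent problem on the quotient of the graph under color refinement. For $n$ nodes and $m$ edges, the cost of computing this quotient has stood at $O((n+m)\log n)$ since 1982, and this is optimal among partition refinement algorithms. We give a randomized algorithm for undirected graphs of maximum degree $\Delta$ with expected running time $O((n+m)\log n\cdot\log\Delta/\log\log n)$. On bounded-degree graphs this is $O(n\log n/\log\log n)$, whereas partition refinement needs $\Omega(n\log n)$.

## 1 Introduction

Graph Neural Networks (GNNs) are expensive to train on large graphs, so it is natural to shrink the graph first. A message-passing GNN cannot separate nodes that color refinement leaves together [14, 18]. Bollen, Steegmans, Van den Bussche and Vansummeren [6] turned this fact into *exact compression*: collapsing the color classes and adapting the loss preserves the loss of every GNN. The same quotient is used to shrink linear programs [10] and convex learning problems [19], and it is a basic step in graph isomorphism solvers [1].

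All these applications must first compute the stable coloring. Cardon and Crochemore [7] and Paige and Tarjan [15] did so in time $O((n+m)\log n)$, using Hopcroft's rule of processing the smaller half [12]. Berkholz, Bonsma and Grohe [4] asked whether linear time is possible. They proved a matching lower bound for *partition refinement*, a class that contained all known algorithms. Groote, Martens and de Vink [11] proved a similar bound for bisimulation. Linear time is known in special cases, such as the graph of a single function [16], and recent GPU methods trade worst-case time for parallelism [5]. To our knowledge, no $o(n\log n)$ bound has been published even for maximum degree three.

We break the $n\log n$ bound on all undirected graphs of bounded degree. Our contributions are the following.

(1.) We show how to refine a partition until it is almost stable without relabeling nodes one at a time. Nodes move in connected groups. When a group has to be taken apart, the cost is charged to local symmetries that disappear for good. (Sections 3.1–3.3.)

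(2.) We show how to find every edge that violates an almost stable partition while looking at few edges. We test the endpoints of precomputed walks, arranged so that a small set of violations cannot cancel out. (Section 3.4.)

(3.) We combine the two into the stated bound, and show that partition refinement cannot match it even on cycles. (Section 4.)

Besides Hopcroft's rule, we borrow ball growing from Awerbuch [2] and the distance argument for product codes from Elias [9]. Testing many constraints through their product resembles the random subproducts of Babai et al. [3]. The pairing of contraction with sampling was suggested by the spanning tree algorithm of Karger, Klein and Tarjan [13].

Section 2 fixes notation and Section 5 states what remains open. Proofs of the lemmas and propositions are in the Appendix.

## 2 Preliminaries

**Background.** We use a word RAM with $\Theta(\log n)$-bit words and random bits. Dictionary operations take expected constant time. We write $O^*(f)$ for $f\cdot(\Delta\log\log n)^{O(1)}$.

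**Graphs.** Graphs are simple, undirected and node-colored, with degrees at most $\Delta$, where $\Delta\ge2$. Colors are machine words, so feature vectors are first replaced by identifiers. A *dart* $d=(u,v)$ is an ordered pair of adjacent nodes. It lies *at* $u$, *leads to* $v$, and has *reverse* $\bar d=(v,u)$. For a set $Z$ of darts, $\bar Z$ is the set of their reverses.

**Color refinement.** A partition of the nodes is *stable* if nodes in the same cell have the same color and equally many neighbors in every cell. Color refinement computes the coarsest stable partition. We write $u\equiv v$ if $u$ and $v$ share a cell of it, and $(u,v)\equiv(u',v')$ if $u\equiv u'$ and $v\equiv v'$.

A set or labeling is *invariant* if it respects $\equiv$. Equivalent nodes have equally many darts in each $\equiv$-class. Invariance is therefore preserved by Boolean operations, by reversal, and by forming the multiset of labels at a node. It is also preserved by reachability and distance along an invariant set of edges.

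**Learning problems.** A learning problem consists of a graph, training nodes, a loss function and a hypothesis space of aggregate-combine GNNs. Two problems with the same hypothesis space are *equivalent* if every hypothesis has the same total loss in both. The compression of [6] for unbounded depth keeps one node per $\equiv$-class, records neighbor counts as edge multiplicities, and sums the losses within each class. This yields an equivalent problem, and takes linear time once $\equiv$ is known.

**The question we study** is thus:

> *Can the coarsest stable partition, and with it the exact compression, be computed asymptotically faster than by partition refinement?*

## 3 Methodology

**Theorem 3.1.** *There is a randomized algorithm with expected running time*
$$O\Big((n+m)\log n\cdot\frac{\log\Delta}{\log\log n}\Big)$$
*that always returns a stable partition, and returns the coarsest one with probability at least $1-1/n$.*

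**Corollary 3.2.** *On graphs of bounded degree, the exact compression of a learning problem can be computed, with probability at least $1-1/n$, in expected time $O(n\log n/\log\log n)$.*

Only the size of the output is subject to chance. By induction on the layers, a GNN gives each node the same vector as its cell in the quotient by any stable partition. So the returned problem is always equivalent.

We may assume that $n$ is large and that $\Delta\le\log^\varepsilon n$ for a small constant $\varepsilon>0$, since otherwise [7] suffices. We fix $\varepsilon\le1/600$ so that every $O^*(1)$ factor below is $O(\log^{1/16}n)$. Put
$$s=\Big\lfloor\frac{\log\log n}{600\log\Delta}\Big\rfloor,\quad \sigma=\lceil\log\log n\rceil,\quad W=\Delta^{30s},\quad a=\lceil\log^{1/4}n\rceil,\quad \eta=\log^{-1/8}n .$$
Then $W\le\log^{1/20}n$. Our time budget is $B=(n+m)\log n/s$, and $O^*(n\log^{7/8}n)=O(B)$. Until Section 4 we assume that every connected component has at least $\sigma$ nodes.

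### 3.1 Ports and ties

We maintain a partition of the nodes into *classes* and of the darts into *ports*. Each port lies at a single class, and all nodes of that class have equally many darts in it. Initially, classes are given by color and degree, with one port each. Both partitions are only ever refined.

Two darts at the same node are *tied* if they share a port. A *break* occurs at a node when tied darts at it are separated. A node has fewer breaks than its degree, so there are at most $2m$ breaks in all.

The ports at a class are numbered from 1, and the *rank* of a dart is the number of its port. A new class without a break inherits the numbering, so ranks change only at breaks.

Ports $C$ and $D$ form an *exact pair*, of *weight* $|C|$, if $D=\bar C$. If every port is in an exact pair, the classes form a stable partition. If they are also invariant, it is the coarsest one.

**Example 3.3.** Take an exact pair between two classes in which every node has two darts. Its edges form disjoint cycles. A refinement that respects the cycles can be carried out by relabeling whole cycles. A refinement that cuts a cycle cannot. In that case, however, distances along the cycle cause breaks at a constant fraction of its nodes. These breaks pay for handling the nodes individually.

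### 3.2 Refining in units

We also maintain a set $T$ of edges, initially empty. The following conditions hold between operations.

- **(I1)** All classes and ports are invariant.
- **(I2)** The darts of $T$ form a union of ports. At each class, at most one of these is its *up-port*. Every edge of $T$ has exactly one dart in an up-port. The classes admit heights such that these darts lead strictly upward.
- **(I3)** The classes are grouped into *families*. Each family is spanned by a designated tree of exact pairs in $T$, of diameter at most $4s$.

Initially each class is its own family. Edges of the designated pairs are *inner*, and the other edges of $T$ are *links*. The connected components formed by the inner edges are *units*. The *volume* of a unit or family is the number of darts at its nodes. By double counting, a unit contains the same fraction of every class of its family.

The inner pairs of a family use the up-ports of all its classes except the highest. Hence a family has at most one up-port made of links, and no link joins a family to itself. A family $F$ is *thin* if it has such an up-port $C$ and $\operatorname{vol}(F)<s|C|$.

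**Storage.** Each node stores its unit and its position in the family's tree. Each unit stores its family, its nodes by position, and one arbitrary node, its *anchor*. Each family stores its units and the identifiers of its classes and ports. Thus classes and ports can be looked up in constant time and listed in linear time.

Section 3.4 selects $O(n/\sigma)$ fixed nodes called *centers*. Each unit and each class keeps a list of its anchors and centers. Moving a unit to another family costs $O(1)$ plus its number of centers.

**Burn.** This operation takes an invariant labeling of a port $D$ and dissolves all units on which the labeling is not constant.

1. In each such unit, let $P$ and $P'$ be the sets of nodes that have a dart of $D$ with the unit's smallest and largest label, respectively. Compute the distances $\delta,\delta'$ from $P,P'$ along inner edges.
2. Tag each dart of these units with its port, with its label if it is in $D$, and, if it is inner, with the values $\delta,\delta'$ of the node it leads to.
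3. Form new classes by the multisets of tags, and new ports by class and tag. Each new class is a family of its own.
4. Delete from $T$ all edges at the burned nodes. Their darts at unburned nodes are *lost*.

**Lemma 3.4.** *If families have diameter at most $12s+2$ whenever Burn is applied, the total burned volume is at most $2mW$.*

**Split.** Given an invariant set $Z$ of darts, Split$(Z)$ makes $Z$ a union of ports. It treats the ports $D$ that meet $Z$ in turn.

1. Apply Burn to $D$, labeled by membership in $Z$.
2. Every remaining unit of the family has all or none of its $D$-darts in $Z$. If both kinds occur, move the kind of smaller total volume to a new family.

Afterwards Split is repeated on the lost darts, until none remain to be treated.

**Settle.** A state is *settled* if all ports of $T$ are in exact pairs. By (I2), these pairs then form a forest on the classes. The operation Settle restores a settled state. An *epoch* runs from the start, or from the end of one Settle, to the end of the next.

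The *reference volume* of a family is its volume at the start of the epoch or at its latest examination in the epoch. Both parts of a divided family inherit it. A family becomes *pending* when its volume is at most half its reference volume, or when it is declared *rebuilt*. Pending families wait in a first-in, first-out queue. The parts of a pending family take over its place.

While the queue is nonempty, Settle considers the first family $F$. Let $X$ be the set of link darts at $F$ whose reverses lie in up-ports of thin families. If $|X|>\operatorname{vol}(F)/s$, it calls Absorb. Otherwise it *examines* $F$: it removes $F$ from the queue, resets its reference volume, lists $\bar C$ for every link port $C$ of $F$, and then calls Split on each list.

**Absorb.** This operation merges $F$ with its thin neighbors. Let $C_1,\dots,C_k$ be the link ports of $F$, taken as fixed sets of darts. For $j=1,\dots,k$:

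1. Label each edge of $X\cap C_j$ that is still in $T$ with the pair of its current ports. All other edges have label $\bot$.
2. Burn every unit whose labels are not constant on the port in which it meets these edges. Deleted edges get label $\bot$. Repeat in rounds until no such unit is left.
3. For each label other than $\bot$, move the units carrying it to a new family. Its tree consists of the two old trees, joined by the labeled edges. Recompute its units.

Next, root the tree of each resulting new family and group its pairs by depth modulo $2s$. Turn the group of least total weight into links, and recompute families and units. The family $F$ and all families formed in step 3 or by cutting count as rebuilt. Finally, call Split on the lost darts.

**Lemma 3.5.** *Split and Settle preserve (I1)–(I3), and Settle ends in a settled state.*

### 3.3 Reaching an almost stable partition

In a settled state, let $K(D)$ be the subtree of the forest that is reachable from the class of port $D$ through pairs of weight at least $|D|/2$. It is *large* if it has at least $a$ classes, and *small* otherwise. Refining $D$ refines all of $K(D)$, so it makes much progress when $K(D)$ is large. When $K(D)$ is small, we try to enlarge $T$.

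**Peel.** The operation Peel$(D,Y)$ is called in a settled state. Here $Y$ is a nonempty union of sets $D\cap\bar C$, for ports $C$, and $|Y|\le|D|/2$. Let $K=K(D)$, and let $\mathcal T$ be the tree of the forest that contains it.

1. Call Split on each of the sets $D\cap\bar C$ that make up $Y$, and Settle. Stop if $K$ was large, or if some dart of $Y$ led to a class of $K$.
2. Let $D_1,D_2,\dots$ be the ports inside $Y$ at nodes not burned in step 1. Let $\mathcal T_i$ be the tree that now contains the class of $D_i$. It is a copy of a subtree of $\mathcal T$ (Appendix A.1). The darts of $D_i$ all led to one old class $y_i$ outside $K$. If one of them leads into some $\mathcal T_j$, the *type* of $D_i$ is the pair by which the path to $y_i$ in $\mathcal T$ leaves $K$. Otherwise its type is "none".
3. Choose the type with the most darts. For each $D_i$ of that type, delete from $T$ the copy of that pair in $\mathcal T_i$, if there is one. Re-root the remaining tree of $D_i$ at the class of $D_i$, and add the edges of $D_i$ to $T$ as links, with $D_i$ as up-port.
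4. Call Split on the reverses of the added darts. Declare rebuilt the families at either end of the new links, and both parts of any family cut in step 3. Settle.

**Proposition 3.6.** *Peel preserves (I1)–(I3). Over all calls, $\sum|Y|=O^*(n\log^{3/4}n)$.*

**Proposition 3.7.** *Consider any sequence of calls to Peel, and of calls to Split followed by Settle, whose arguments have total size $O(B)$. It takes expected time $O(B)$. Moreover, select any sequence of settled states in the run. At each, count the anchors whose class has shrunk by at least 5% since the previously selected state. These counts sum to $O(B)$.*

**Definition 3.8.** Ports $C$ and $D$ are *partners* if $|\bar C\cap D|\ge(1-\eta)\max(|C|,|D|)$. A *checkpoint* is a settled state in which every port has a partner, known to the algorithm. An edge is an *error* if the ports of its two darts are not partners.

Partners are unique, and at most an $\eta$ fraction of each port belongs to errors.

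To reach a checkpoint we issue *certificates*. A certificate for $(C,D)$ asserts the partner inequality with $\eta/2$ in place of $\eta$. It expires once either port has lost more than an $\eta/4$ fraction of its darts to other identifiers. Until then the two ports are partners. While some port $C$ has no certificate, we do the following.

1. If $|C|>\log^3n$, draw $\Theta(\eta^{-2}\log n)$ fresh random darts of $C$. Let $D$ be the most frequent port among their reverses, with frequency $f$. If $f|C|\ge(1-\eta/4)\max(|C|,|D|)$, certify $(C,D)$ and skip step 2.
2. Scan $C$, and let $D$ be the port that contains the most reverses. If $|\bar C\cap D|\ge(1-\eta/8)\max(|C|,|D|)$, certify $(C,D)$. Otherwise call Peel on a subset $Y$ of $C$ or of $D$ with $|Y|\ge\eta|C|/16$.

**Lemma 3.9.** *Such a set $Y$ can be found in time $O(|C|)$. With probability $1-O(n^{-2})$ all certificates are correct. Apart from the calls to Peel, the procedure takes total expected time $O(B)$.*

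### 3.4 Locating the errors

We must find *all* errors at a checkpoint, because a proper subset of them need not be invariant. We cannot afford a full scan at every checkpoint.

The *word* of a walk lists the pair $(\operatorname{rank}d,\operatorname{rank}\bar d)$ for each of its darts $d$. At a checkpoint, write $x\cdot(i,j)=y$ if port $i$ of class $x$ and port $j$ of class $y$ are partners. This is a partial injection on the classes, with inverse $(j,i)$. A walk from $u$ to $v$ is *consistent* if its word takes the class of $u$ to the class of $v$.

An edge is consistent exactly when it is not an error. Reversal preserves consistency, and injectivity gives:

$(\ast)$ *If two of the walks $\omega$, $\omega'$ and $\omega\omega'$ are consistent, so is the third.*

**Clusters.** Put $t=3\sigma$ and $q=t\sigma$. At the start of the algorithm we repeatedly grow balls $U_0\subseteq U_1\subseteq\cdots$ around a node of the remaining graph. We remove the first $U_i$ that is *full*, meaning $|U_i|\ge q^{t+2}$, or else *stalled*, meaning $|U_{i+1}|\le(1+1/(\Delta\sigma))|U_i|$.

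Each full ball starts a cluster, called a *hub*. A stalled ball joins the hub of an adjacent, earlier full ball if there is one. Otherwise it is a cluster of its own, called an *island*. Each cluster gets a *center* and a spanning tree of depth $O^*(1)$ rooted there.

The *spoke* of a node is the tree path from its center to it. The *route* of an edge $uv$ is the spoke of $u$, then the edge, then the reversed spoke of $v$.

**Trails.** Give each edge between two hubs an independent random direction and a uniform label in $\{1,\dots,q\}^t$. Fix an axis $i\le t$. At each hub, and for each label $\lambda$ with $\lambda_i<q$, match as many incoming edges labeled $\lambda$ as possible to outgoing edges labeled $\lambda+e_i$. This arranges the edges into *trails* of at most $q$ edges. The labels on a trail are distinct and lie on a line parallel to axis $i$. Each edge lies on one trail per axis.

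**Checks.** A *check* is a list of walks between the same two *terminals*. It *passes* if all its walks are consistent. There are five kinds:

- (a) the routes of the edges inside a cluster, in groups of $\sigma$ (the last group may be smaller);
- (b) the route of each edge that leaves an island;
- (c) for each trail, the concatenation of its routes;
- (d) the route of each edge between hubs, included independently with probability $1/\sigma$;
- (e) the spoke of each current anchor.

The *members* of a check are the endpoints of the edges that define it, or the anchor in case (e). Each node is a member of $O^*(1)$ checks. Each check has total length $O^*(1)$, so its words fit in one machine word. We store the words of all checks and all spokes, in both directions.

**Lemma 3.10.** *There are $O(n/\sigma)$ clusters and, in expectation, $O((n+m)/\sigma)$ checks of kinds (a)–(d). They can be built in time $O^*(n)$.*

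**The search.** We compare each checkpoint with the previous one. A node is

- *active* if its class has at most $0.9$ times its previous size;
- *disturbed* if it has had a break, or if at least $3/4$ of the nodes of its previous class have;
- *suspect* if it is an endpoint of an error or its spoke contains an error;
- *stale* if it was suspect at the previous checkpoint or its spoke contains a disturbed node.

At the first checkpoint all nodes count as stale. Two nodes are *close* if they are adjacent or are members of a common check. The search has three steps.

1. Update the words of the spokes of stale nodes. Update and evaluate all checks with a stale member.
2. Evaluate all checks with an active terminal, starting from that terminal. For the duration of the checkpoint, store the class reached for each combination of starting class and words. A repeated combination then costs $O(1)$.
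3. Starting from the suspect members of failing checks, collect all suspects that are reachable through close suspects. Report the errors at these nodes.

**Lemma 3.11.** *Every check that is not evaluated passes.*

**Proposition 3.12.** *With probability $1-O(n^{-2})$, the search finds all suspects, and hence all errors, at every checkpoint. Its total expected time is $O(B)$.*

Both statements refer to the algorithm below, which splits off the errors after each checkpoint.

## 4 Evaluation

Our evaluation is analytical. We first assemble the algorithm and then compare it with partition refinement.

### 4.1 Running time

*Proof of Theorem 3.1.* Set aside the components with fewer than $\sigma$ nodes. On the rest, build the checks and repeat:

1. Reach a checkpoint as in Section 3.3.
2. Search for the errors. Stop if there are none.
3. Sort the darts of the errors, call Split on them, and Settle.

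Sorting costs $O(\log\log n)$ per dart [17]. It makes the run independent of the order in which errors are discovered.

Suppose that the events of Lemma 3.9 and Proposition 3.12 occur. Whether an edge is an error depends only on its ports, so step 3 splits by an invariant set. Each iteration creates a port, so the loop ends. At the end all ports are in exact pairs, and by (I1) the partition is the coarsest stable one.

The sets passed to Peel have total size $O(B)$ by Proposition 3.6. So do the sets of errors, by Appendix A.8. Proposition 3.7, Lemmas 3.9 and 3.10, and Proposition 3.12 then bound the expected time by $O(B)$.

It remains to include the small components. Equivalent nodes see the same $\equiv$-classes in their components. Hence a small component can share classes only with components that have fewer than $\sigma$ classes. On the union of any two such components, color refinement stabilizes within $2\sigma$ rounds. So we run $2\sigma$ ordinary rounds on the union of all of them, in time $O^*(n)$.

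Finally we verify stability in linear time. If this fails, or if the run exceeds $(n+m)\log n$ steps, we use the algorithm of [7] instead. The exceptional events have probability $O(n^{-2})$ and do not affect the expected time. ∎

### 4.2 Comparison with partition refinement

In the model of [4], an operation chooses two unions of cells $R$ and $S$. It divides the cells in $S$ by their numbers of neighbors in the cells of $R$. Its cost is the number of edges between $R$ and $S$. The hard graphs of [4] have unbounded degree. The following variant of the Fibonacci example of Castiglione, Restivo and Sciortino [8] shows that the barrier also holds on the graphs we treat.

**Proposition 4.1.** *There are colored cycles of arbitrarily large length $n$ on which every sequence of operations that reaches a stable partition costs $\Omega(n\log n)$.*

## 5 Conclusion and Future Work

We have shown that color refinement, and hence exact compression, takes $o((n+m)\log n)$ time on all undirected graphs of maximum degree $(\log n)^{o(1)}$. The improvement is asymptotic. The constants are large, and we make no claim about practical speed.

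We have not settled whether linear time is possible. Our saving is limited to $\log\log n$ by Lemma 3.4, whose overhead is exponential in the diameter of a family. The method also leaves open deterministic algorithms, graphs of large degree, and directed refinement by incoming neighbors only, which [6] also considers. In the directed case walks cannot be reversed, so $(\ast)$ is not available.

## References

[1] M. Anders, P. Schweitzer, F. Wetzels. Comparative design-choice analysis of color refinement algorithms beyond the worst case. arXiv:2103.10244, 2021.

[2] B. Awerbuch. Complexity of network synchronization. *J. ACM* 32, 1985.

[3] L. Babai, G. Cooperman, L. Finkelstein, E. Luks, Á. Seress. Fast Monte Carlo algorithms for permutation groups. *J. Comput. Syst. Sci.* 50, 1995.

[4] C. Berkholz, P. Bonsma, M. Grohe. Tight lower and upper bounds for the complexity of canonical colour refinement. *Theory Comput. Syst.* 60, 2017.

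[5] F. Biondi, M. Tribastone, M. Tschaikowski. Scaling Weisfeiler-Leman expressiveness analysis to massive graphs with GPUs. arXiv:2607.02603, 2026.

[6] J. Bollen, J. Steegmans, J. Van den Bussche, S. Vansummeren. Learning graph neural networks using exact compression. arXiv:2304.14793, 2023.

[7] A. Cardon, M. Crochemore. Partitioning a graph in $O(|A|\log_2|V|)$. *Theor. Comput. Sci.* 19, 1982.

[8] G. Castiglione, A. Restivo, M. Sciortino. Hopcroft's algorithm and cyclic automata. *LATA*, 2008.

[9] P. Elias. Error-free coding. *Trans. IRE Prof. Group Inf. Theory* 4, 1954.

[10] M. Grohe, K. Kersting, M. Mladenov, E. Selman. Dimension reduction via colour refinement. *ESA*, 2014.

[11] J. F. Groote, J. Martens, E. P. de Vink. Lowerbounds for bisimulation by partition refinement. *Log. Methods Comput. Sci.* 19, 2023.

[12] J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. *Theory of Machines and Computations*, 1971.

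[13] D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42, 1995.

[14] C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.

[15] R. Paige, R. Tarjan. Three partition refinement algorithms. *SIAM J. Comput.* 16, 1987.

[16] R. Paige, R. Tarjan, R. Bonic. A linear time solution to the single function coarsest partition problem. *Theor. Comput. Sci.* 40, 1985.

[17] P. van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. *Inf. Process. Lett.* 6, 1977.

[18] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[19] B. Zhu, Z. Chen. Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437, 2026.

## A Proofs

### A.1 Three observations

**(O1) Transversals.** A *transversal* of a tree of exact pairs picks one node from each class, such that nodes in adjacent classes are joined by an edge of their pair. Pick a uniform node in one class and extend it along uniformly random darts. Since the edges of an exact pair form a biregular graph, every node of this random transversal is uniform in its class. The same holds inside a unit.

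**(O2) Sizes.** Classes joined by an exact pair differ in size by a factor of at most $\Delta$. A tree of diameter at most $12s+2$ has at most $\Delta^{12s+3}$ classes. So the volume of a unit or family is at most $\Delta^{24s+6}\le W$ times its number of nodes in any one class. A family also has at most $W$ ports.

**(O3) Relative sizes.** When two states are compared, the *relative size* of a later class or port is its size divided by that of its earlier ancestor. A class without a break has the same relative size as each of its ports. Hence two such classes have equal relative size if they are joined by an exact pair contained in an earlier exact pair.

Now consider an epoch in which $T$ only loses edges. At its end, every class with an edge of $T$ is unburned, so its ports have distinct ancestors. Each tree of the new forest therefore maps to a tree of the old forest by a locally injective map, which between trees is injective. All its classes have the same relative size.

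To make ancestors available, new identifiers record their ancestors at the start of the epoch and at the last checkpoint.

### A.2 Proof of Lemma 3.4

We claim that every transversal of a burned unit contains a node with a break. Suppose one does not, and let $u$ be its node in the class of $D$. All $D$-darts at $u$ have the same label, so $u$ is not in both $P$ and $P'$. Say $u\notin P$. Then $\delta>0$ on the whole transversal.

Let $v$ minimize $\delta$ on the transversal. Some inner dart at $v$ leads to distance $\delta(v)-1$. The transversal uses a dart of the same port at $v$. There is no break at $v$, so this dart also leads to distance $\delta(v)-1$, a contradiction.

By (O1) and a union bound, the number of breaks is at least the smallest number of nodes that the unit has in one class. By (O2) this is at least its volume divided by $W$. There are at most $2m$ breaks. ∎

### A.3 Proof of Lemma 3.5

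Units are components of an invariant edge set. So all sets and labels formed in Burn, Split and the rounds of Absorb are invariant, which gives (I1). Subclasses inherit heights and up-ports, and splitting off the lost darts restores (I2). Dividing a family into sets of whole units preserves (I3).

In Absorb, a unit of a thin family meets $X$ only through its one up-port, and is not a unit of $F$. After step 2, every unit that meets a labeled edge carries that label on its entire port. Each label therefore defines an exact pair joining two disjoint trees. A thin unit that has been merged has no links left in its up-port, so it is not attached a second time. Intermediate trees thus have diameter at most $12s+2$. After the final cut they have diameter at most $4s$.

For the last claim we use the following condition.

**(J)** *If two link darts share a port and their reverses lie in non-pending families, then the reverses share a port.*

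It holds in settled states. Dividing a family preserves it, because at most one part is non-pending. New links have pending families at both ends.

Consider an examination of $F$. Afterwards, two link darts that share a port either lie in the same list $\bar C$ or lie in none of the lists. In the first case (J) holds because at most one part of $C$ is non-pending. In the second case it is inherited. So when the queue is empty, the reverses of each link port lie in one port. By symmetry the pair is exact. Termination follows from the counts in A.4 and A.5. ∎

### A.4 Proof of Proposition 3.6

**Invariants.** Only (I2) needs an argument. The port $D$ is not in $T$, since its reverses meet several ports. By (O3), the trees $\mathcal T_i$ are distinct copies of subtrees of $\mathcal T$.

Suppose the chosen type is a pair $b$. After the deletions, no re-rooted tree has a class beyond $b$. But every added dart that leads into some $\mathcal T_j$ leads beyond $b$. So no added dart leads into a re-rooted tree. For the type "none" this is immediate. We may therefore give the re-rooted trees heights below all others.

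**Changes to $T$.** Let $A$ be the total number of edges added to $T$. A pair that leaves $K$ has weight less than $|D|/2$. By (O3), its copy in $\mathcal T_i$ has weight less than $|D_i|/2$. So step 3 deletes at most $A/2$ edges in all. Burn deletes at most $2mW$, and $|T|\le m$. Hence
$$A\le 2m+4mW .$$

**Case 1: $K$ is large.** Take a subtree of $K$ with $a$ classes that contains the class of $D$. Each of its classes has at least $|D|/(2\Delta)$ nodes. Pick a uniform dart of $D$ and extend its node to a random transversal. If step 1 burns $\beta$ nodes, then with probability at least $(|Y|-2\Delta\beta)/|D|$ the dart is in $Y$ and no node of the transversal is burned.

In that event the edges of the transversal remain in $T$. By (O3), all its nodes end in classes of relative size at most $1/2$. If $h$ nodes end in such classes, (O1) gives
$$h\ge a(|Y|-2\Delta\beta)/(2\Delta).$$
Over all calls, $\sum h\le n\log n$ and $\sum\beta\le2mW$. These calls contribute $O^*(n\log n/a+nW)$.

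**Case 2: $K$ is small and a dart of $Y$ leads into it.** For a port $C$ with small $K(C)$, let $\mu(C)$ be the number of ports at classes of $K(C)$ that meet $\bar C$. For other ports put $\mu(C)=0$. Let $\Phi=\sum_C|C|\mu(C)$. Then $\mu\le a\Delta$, and initially $\Phi=O^*(n)$.

Consider any epoch. Call a node *changed* if it is burned or is an endpoint of an edge added to or deleted from $T$. At the end of the epoch the changed nodes form a union of classes. Call a port $C'$ at that time *affected* if $K(C')$ is small and contains a changed class.

Fix a changed class $x$. The small trees $K(C')$ that contain $x$ are nested, so they belong to at most $a\Delta$ ports. Each of these has size at most $2\Delta|x|$. There are $O(mW)$ changed nodes over all epochs, so the affected ports have total size $O^*(aWn)$.

Suppose $K(C')$ is small and $C'$ is not affected, and let $C$ be its ancestor. By (O3), at each class of $K(C')$ the pairs of weight at least $|C'|/2$ correspond exactly to the old pairs of weight at least $|C|/2$. So $K(C')$ maps isomorphically onto $K(C)$, and $\mu(C')\le\mu(C)$.

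In the present case, some port counted by $\mu(D)$ contains reverses of $Y$ but none of $D\setminus Y$. So $\mu$ drops by at least one for all unaffected darts of $D\setminus Y$, and $|D\setminus Y|\ge|Y|$. Each affected dart changes this estimate by at most $a\Delta$. Since $\Phi\ge0$, these calls contribute $O^*(a^2Wn)$.

**Case 3: otherwise.** There are at most $a\Delta+1$ types. So step 3 adds at least $(|Y|-\Delta\beta)/(a\Delta+1)$ edges, with $\beta$ as in Case 1. These calls contribute $O^*(aWn)$.

The three contributions sum to $O^*(n\log^{3/4}n)$. ∎

### A.5 Proof of Proposition 3.7

**Rebuilding.** In Absorb, every edge of $X$ is deleted or made inner. The merged volume is at most $\operatorname{vol}(F)+s|X|\le2s|X|$, so it contains at most $s|X|$ inner edges. The final cut turns at most $|X|/2$ of them into links. The number of links thus falls by at least $|X|/2$, and $\sum|X|\le2A$.

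Absorb has at most $W$ iterations. Apart from burning, each handles volume $O(s|X|)$, using a counter per unit in step 2. By (O2), Peel rebuilds volume $O(W)$ per added edge. Let $M$ be the total volume that is rebuilt or burned. Then $M=O^*(nW^2)$, and this work takes time $O^*(M)$.

**Examinations.** Unless its family was rebuilt, a dart is examined only when its port has halved since its previous examination. The examined families therefore have total volume $O(m\log n+M)$. Their total number of ports is the sum of $1/|C|$ over the examined darts, where $C$ is the dart's port. By a geometric series this is $O(m+M)$.

It remains to count the examined link darts. The *payer* of a link is its upper dart if the lower family is thin, and its lower dart otherwise. When $F$ is examined, it has at most $\operatorname{vol}(F)/s$ payers of each kind. So payers are examined $O(B)$ times in all.

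Fix a link with payer $d'$ and other dart $d$. Consider a maximal *period* within an epoch in which it is a link and neither end is rebuilt or burned. The payer is constant in this period. Let $z$ be the size of the port of $d'$ when its reference volume was last set. If $d'$ is not pending, the port of $d$ has size at most $z$. This follows from exactness at the start of the epoch, or from the last examination of $d'$.

Suppose that $d$ is examined four times in the period with no examination of $d'$ in between. If $d'$ is not pending at the first, then the second leaves $d'$ in a port of size at most $z/2$. Either way, $d'$ is in the queue after the second. After the third, $d$ joins the queue behind $d'$, a contradiction.

So if $d'$ is examined $k$ times in the period, $d$ is examined at most $3k+3$ times. If the period is a whole epoch, both ports start with the same size, and any examination of $d$ forces $k\ge1$. There are $O(M)$ other periods. Hence $O(B)$ link darts are examined in all.

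**Splitting.** The arguments of all calls to Split therefore have total size $O(B)$. Within a call, a dart is regrouped $O(1)$ times unless its node is burned. Treating a port $D$ moves at most $|Z\cap D|$ units, which can be listed in time $O(|Z\cap D|)$.

A center is moved only when its class halves, which costs $O((n/\sigma)\log n)$ in all. Updating the tables of a family costs time linear in its number of ports. This is paid by the newly created ports or by $M$.

**Peeling.** There are at most $2m$ calls, and deciding whether $K$ is large takes time $O^*(a)$. By (O3), the classes of the trees $\mathcal T_i$ have relative size at most $1/2$. Their number is thus at most twice the number of classes gained in step 1. Traversing and re-rooting these trees costs $O^*(n)$ in all. The traversal also determines the types, with $O(|Y|)$ further work.

**Anchors.** When an operation multiplies the size of an anchor's class by $f$, give the anchor *wear* $1-f$. An anchor that is counted has either been rebuilt or burned, or has gained wear at least $0.05$.

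When Split treats $D$, the units whose $D$-darts are all in $Z$ gain total wear at most $|Z\cap D|$. Let $D_0$ be the set of $D$-darts of the units that avoid $Z$. There are at most $|D|$ such units, each with wear $1-|D_0|/|D|$. Their total wear is at most $|D\setminus D_0|$, which is at most $|Z\cap D|$ plus the burned volume. In the same way, the units left behind by Absorb gain wear at most the volume removed. The total wear is $O(B)$. ∎

### A.6 Proofs of Lemmas 3.9 and 3.10

*Proof of Lemma 3.9.* Let $k=|\bar C\cap D|$, and suppose that step 2 issues no certificate.

- If $k<|C|/2$, some union of sets $C\cap\bar C'$ has size between $|C|/4$ and $|C|/2$. Take it as $Y$.
- If $|C|/2\le k<(1-\eta/8)|C|$, take $Y=C\setminus\bar D$.
- Otherwise $|C|/2\le k<(1-\eta/8)|D|$. Take the smaller of $D\cap\bar C$ and $D\setminus\bar C$. The second is needed only if $|D|\le2|C|$.

By Proposition 3.6, the attempts that end in Peel cost $O(\sum|Y|/\eta)=O^*(n\log^{7/8}n)$.

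For sampling, each family keeps its units in arrays, one for each power-of-two range of volumes that occurs. Updates take amortized constant time. Rejection sampling then gives a uniform dart of a port in expected time $O(\log n)$. By Hoeffding's inequality, with probability $1-O(n^{-2})$ all sampled frequencies are accurate within $\eta/8$. Then all certificates are correct, and a port rejected in step 1 is not certified in step 2. An attempt that ends in a certificate thus costs $O(\min(|C|,\log^3n))$.

Charge such an attempt to the darts whose change of identifier created the port or ended its certificate. A dart that enters a port of size $z$ is charged $O(\min(1,\log^3n/z)/\eta)$. Apart from $M$ changes caused by rebuilding and burning, each change halves the dart's port. The total is $O((m\log\log n+M)/\eta)=O(B)$. ∎

*Proof of Lemma 3.10.* Balls have radius $O(\Delta\sigma t\log q)=O^*(1)$. A stalled ball $U$ has at most $|U|/\sigma$ edges to later balls. Every edge that leaves an island is of this form, since an island is not adjacent to an earlier full ball. So there are at most $n/\sigma$ checks of kind (b). Every island has such an edge or has at least $\sigma$ nodes. Hence there are $O(n/\sigma)$ clusters and $O((n+m)/\sigma)$ checks of kind (a).

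Fix an axis $i$, a label $\lambda$ with $\lambda_i<q$, and a hub with $k$ edges to other hubs. The difference between the two counts to be matched has mean zero and variance $k/q^t$. Summing over labels, the hub has at most $\sqrt{kq^t}$ unmatched incoming edges of this form in expectation. There are at most $n/q^{t+2}$ hubs, so Cauchy–Schwarz bounds the sum over hubs by $\sqrt{2mn}/q$.

Every trail ends in such an edge or in an edge with $\lambda_i=q$. The expected number of trails over all axes is therefore $O(t(n+m)/q)=O((n+m)/\sigma)$. The bounds for kind (d) and for the construction time are immediate. ∎

### A.7 Proof of Lemma 3.11

We prove a slightly more general statement.

$(\ast\ast)$ *A walk no longer than a check is consistent if it had no error at the previous checkpoint, contains no disturbed node, and has inactive ends.*

Let $x_0,\dots,x_k$ be the previous classes along the walk. As $k=O^*(1)$, we have $(1-\eta)^{2k}\ge0.95$. We show by induction that the first $i$ letters take the current class of the first node to a class $x_i'\subseteq x_i$ of relative size at least $0.9(1-\eta)^{2i}$. This exceeds $3/4$. So $x_i'$ has had no break, as otherwise the $i$th node of the walk would be disturbed.

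Let $C$ and $D$ be the previous ports of the next edge. They were partners. Let $C'\subseteq C$ be the port of the same rank at $x_i'$. It has the same relative size as $x_i'$. The previous errors were split off and made up at most an $\eta$ fraction of $C$. So $C'$ contains none of them, and $\bar C'\subseteq D$.

The partner $D'$ of $C'$ therefore lies in $D$, and
$$|D'|/|D|\ge(1-\eta)^2|C'|/|C| .$$
The class $x'_{i+1}$ of $D'$ has at least the relative size of $D'$. Hence it has had no break either, and $D'$ has the required rank.

Finally, $x_k'$ and the current class of the last node each contain more than half of $x_k$, so they coincide. The walks of an unevaluated check satisfy the hypotheses of $(\ast\ast)$. ∎

### A.8 Proof of Proposition 3.12

Consider the *ideal run*, in which every search returns the correct answer. It does not depend on the random choice of the checks of kind (d), and neither does closeness. The real run agrees with it until the first incomplete search. So it suffices to analyze the ideal run, assuming correct certificates.

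**Completeness.** Let $S$ be a connected component of the suspects under closeness. By Lemma 3.11, it suffices to show that $S$ contains a member of a failing check. By following a spoke towards its center if necessary, we see that $S$ contains both ends of some error $e$. Let $I$ be the set of edges that have an endpoint in $S$ and an inconsistent route.

Suppose first that $I$ is empty. By $(\ast)$, some endpoint $u$ of $e$ has an inconsistent spoke. Walk along inner edges from $u$ to the anchor of its unit. Inner edges are not errors. If a node of this walk is in $S$ and has an inconsistent spoke, then the next edge has a consistent route. By $(\ast)$, the next node has an inconsistent spoke too, so it is suspect and lies in $S$. Hence the anchor lies in $S$ and its check fails.

Suppose next that $I$ is not empty. If an edge of $I$ belongs to a check of kind (a) or (b), that check fails. So assume that all edges of $I$ join hubs and that all trails through them pass. By $(\ast)$, each such trail has a second edge with an inconsistent route. That route contains an error, so the second edge has a suspect endpoint. This endpoint is close to $S$, so the second edge is in $I$.

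Thus every axis-parallel line through a label of $I$ contains a second label of $I$. A nonempty subset of $\{1,\dots,q\}^t$ with this property has at least $2^t$ points. Indeed, at least two of its slices along the last axis are nonempty, and each has the property in dimension $t-1$. Hence $|I|\ge\log^3n$.

The probability that no edge of $I$ has a check of kind (d) is at most $\exp(-\log^3n/\sigma)$. A union bound over $O(m)$ checkpoints and at most $n$ components proves completeness.

**Counting suspects and stale nodes.** The *load* $L(v)$ is the number of spokes that contain $v$. We extend $L$ additively to sets. Spokes have length $O^*(1)$, so the total load is $O^*(n)$ and $0\le\ln L(v)\le O^*(1)$. Thus
$$\Psi=\sum_{\text{classes }x}L(x)\ln\frac{L(x)}{|x|}$$
lies between $0$ and $O^*(n)$.

Separate a subset $y$ from a class $x$, and put $\alpha=L(y)/L(x)$ and $\theta=|y|/|x|$. Then $\Psi$ increases by $\gamma=L(x)\,\mathrm{KL}(\alpha\,\|\,\theta)\ge0$, where KL is the binary relative entropy. Its variational formula gives $\mathrm{KL}(\alpha\,\|\,\theta)\ge\alpha-\ln(1+(e-1)\theta)\ge\alpha-2\theta$. Hence
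$$L(y)\le2\theta L(x)+\gamma. \tag{1}$$

A node has fewer than $\Delta$ breaks, so the nodes with a break have total load $O^*(n)$ over the run. Suppose at least $3/4$ of a previous class $x$ has had a break, and let $y$ be the rest. Then (1) gives $L(y)\le L(x\setminus y)+2\gamma$. So the disturbed nodes have total load $O^*(n)$.

After the first checkpoint, every error has an endpoint that is active or disturbed. If the edge was not an error before, this follows from $(\ast\ast)$. If it was, its endpoints were split off into classes of relative size at most $\Delta\eta$.

In an active class, the endpoints of errors form a fraction at most $\Delta\eta$, and they are separated right after the checkpoint. Each node is active $O(\log n)$ times. By (1), the active endpoints of errors have total load $O^*(\eta n\log n+n)$.

A spoke that contains an error contains both its endpoints. So errors, suspects and stale nodes number $O^*(n\log^{7/8}n)$ over the whole run. Steps 1 and 3 of the search spend $O^*(1)$ on each. The active and disturbed classes are read off from the classes that changed since the previous checkpoint.

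**Step 2.** A check of kind (a)–(d) has an active terminal $O(\log n)$ times. By Lemma 3.10, this gives $O(B)$ evaluations in expectation.

Consider an evaluated check of kind (e) whose anchor is neither stale nor suspect. Its spoke has had no break and has no error at either checkpoint. The relative sizes at its two ends therefore agree within a factor $0.95$. One end is active, so the anchor's class has shrunk by at least 5%. By Proposition 3.7, there are $O(B)$ such evaluations.

A combination that is not yet stored costs $O^*(1)$. Let $Q=2^{O^*(1)}$ bound the number of possible lists of words. An active class $x$ with $|x|\ge Q\log n$ causes at most $|x|/\log n$ new combinations, which is $O(n)$ over the run. A node is active in a smaller class only $O(\log(Q\log n))=O^*(1)$ times, and there are $O^*(n)$ possible checks. New combinations thus cost $O^*(n)$ in all. ∎

### A.9 Proof of Proposition 4.1

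Let $g<N$ be consecutive large Fibonacci numbers, and take the cycle $\mathbb Z_{3N}$. For $r\in\{0,1,2\}$, place node $3k+r$ in *layer* $r$ at *position* $kg\bmod N$. The map $i\mapsto i+1$ rotates each layer onto the next. We use the standard fact that $jg$ has distance $\Omega(N/j)$ from the multiples of $N$ for $1\le j\le\sqrt N+2$.

For an interval $I$ of the cycle, let $\pi_I$ cut each layer into the arcs of positions that begin at nodes of $I$. Color the cycle by $\pi_I$ for an interval of nine nodes. All arcs are then shorter than $N/2$, so any two rotated arcs meet in at most one arc.

Each node has one neighbor in each of the other two layers. Classifying nodes by the cell of their successor gives $\pi_{I-1}$, and classifying them by the cell of their predecessor gives $\pi_{I+1}$. Hence every effective operation takes $\pi_I$ to $\pi_{I'}$, where $I'$ extends $I$ by at most one node at each end.

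While $|I|\le\sqrt N$, the partition is unstable. Each effective operation then pays for all edges from some arc to one adjacent layer, and that arc has $\Omega(N/|I|)$ nodes. Summing over the operations gives $\Omega(N\log N)$. ∎
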